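# Second order optimality conditions for bang-bang control problems on long and infinite time intervals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Second order sufficient conditions for bang-bang controls give optimality in an unspecified neighborhood, which may collapse as the number of switchings grows. We prove a sufficient condition whose strong neighborhood and quadratic growth constant depend neither on the horizon nor on the number of switchings. It requires uniform coercivity of the penalized quadratic form, and it admits free end times, general endpoint constraints and nonunique multipliers. Throughout, the data and the adjoint variable are uniformly bounded, the switchings are simple and uniformly separated, and the bang-bang property is uniformly strict. Under these assumptions the $Q$-test of Maurer and Osmolovskii, taken with uniform bounds and margins, is necessary and sufficient for a uniform growth estimate with boundary terms. For normal extremals it yields local overtaking optimality on an infinite horizon, with infinitely many switchings allowed. If the system is uniformly controllable by its switching times, the test is equivalent to overtaking optimality with quadratic growth and, without discounting, it implies an exponential turnpike estimate.

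**Keywords:** bang-bang control, second order conditions, $Q$-transformation, quadratic growth, infinite horizon, turnpike.

## 1. Introduction

Second order sufficient conditions (SSC) for bang-bang controls were obtained by Milyutin, Osmolovskii (1998) and, by Hamiltonian methods, by Agrachev, Stefani, Zezza (2002). Maurer, Osmolovskii (2003), cited below as [MO], state the general result as their Theorem 3.2: a strict bang-bang extremal with transversal switchings is a strict strong minimum if a quadratic form is positive on the critical cone. In their Theorems 4.1–4.7 they derive a sufficient test for this positivity from a linear matrix differential equation with jumps, which we call the $Q$-test. The theory is collected in Osmolovskii, Maurer (2012). It has been extended to double switchings by Poggiolini, Spadini (2011), and to concatenations of finitely many regular arcs by Agrachev, Motta (2026).

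Each of these theorems concerns one extremal with finitely many switchings and leaves the neighborhood of optimality unspecified. This is a real restriction. In Example 5.1 the hypotheses of [MO, Theorem 3.2] hold with the same coercivity constant on every finite horizon, yet the neighborhood shrinks to zero and optimality on the infinite horizon fails. The long horizon results we know of treat other situations. Trélat, Zuazua (2015) prove the exponential turnpike property near a steady state under the strong Legendre condition, which fails for bang-bang controls. Casas, Jork (2026) give SSC for infinite horizon parabolic problems without a Tikhonov term.

Our aim is a second order theory that does not depend on the number of switchings. We assume that the regularity hypotheses of [MO] hold uniformly (Definition 2.1) and prove the following.

1. Theorem 3.2 of [MO] holds with a uniform radius and a uniform growth constant, provided that the form, penalized by the violation of the linearized constraints, is uniformly coercive. For a single problem this hypothesis is equivalent to the original one (Theorem 3.1).
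2. The $Q$-test with uniform bounds and margins is necessary and sufficient for uniform quadratic growth up to boundary terms. No controllability or normality is assumed (Theorem 4.1).
3. For normal extremals the test gives local overtaking optimality with quadratic growth on an infinite horizon. Under uniform controllability it is also necessary for this, and without discounting it gives an exponential turnpike estimate (Theorems 4.2–4.4).

Several tools are borrowed. The quadratic form, and growth estimates for a single problem, are due to Milyutin, Osmolovskii (1998); see also Felgenhauer (2003) for growth in $L^1$. Constructing $Q$ from a value function is the storage function argument of Willems (1972). For finite discrete quadratic functionals, Riccati characterizations of positivity are known, see Hilscher, Zeidan (2003). Averaging over windows is familiar from spectral gap criteria such as Knabe (1988). The decay argument is the hole filling of Widman (1971); turnpike estimates were derived from dissipativity by Damm et al. (2014). The new ingredient is Proposition 3.2, an inequality around one switching point that holds for all measurable controls and can be summed without loss.

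Section 2 states the problem and the assumptions. Section 3 proves the uniform SSC. Section 4 treats the $Q$-test and infinite horizons, and Section 5 gives two examples.

## 2. Bang-bang control problems and uniformly regular extremals

### 2.1. The control problem

With $p=(t_0,x(t_0),t_1,x(t_1))$, the problem is
$$\text{minimize}\quad \mathcal J=J(p)+\int_{t_0}^{t_1}f_0(t,x,u)\,dt \tag{1}$$
subject to
$$\dot x=f(t,x,u),\quad u(t)\in U,\qquad F(p)\le0,\quad K(p)=0. \tag{2}$$
The data are $C^2$, the functions $f,f_0$ are affine in $u$, and $U$ is a compact convex polyhedron. The case $f_0=0$ is the basic problem of [MO].

A *trajectory* is a pair $(x,u)$, with $u$ measurable, that satisfies the first two relations in (2). It is *admissible* if it satisfies all four. We fix a reference trajectory $(\hat x,\hat u)$, where $\hat u$ is piecewise constant with values in the vertices of $U$. We write $\delta x=x-\hat x$, $\delta u=u-\hat u$ and $\hat f_0=f_0(t,\hat x,\hat u)$. A trajectory lies in the *$\varepsilon$-tube* if $|\delta x|\le\varepsilon$ on its interval. The control is not required to be close to $\hat u$.

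### 2.2. First order conditions

Put $H=\alpha_0f_0+\psi f$ and $\sigma=H_u$. Omitted arguments are those of the reference trajectory. An *adjoint pair* $(\alpha_0,\psi)$ satisfies
$$\alpha_0\ge0,\qquad \dot\psi=-H_x,\qquad \sigma(t)(v-\hat u(t))\ge0\quad(v\in U).$$
For problem (1), (2), let $l=\alpha_0J+\alpha F+\beta K$. A *multiplier* $\lambda=(\alpha_0,\alpha,\beta,\psi)$ satisfies in addition $\alpha\ge0$, $\alpha F(\hat p)=0$ and
$$\psi(\hat t_0)=-l_{x_0},\quad \psi(\hat t_1)=l_{x_1},\quad H(\hat t_0)=l_{t_0},\quad H(\hat t_1)=-l_{t_1}. \tag{3}$$

For any trajectory, the adjoint equation gives
$$S(a,b):=\alpha_0\int_a^b(f_0-\hat f_0)\,dt+\psi\,\delta x\Big|_a^b=\int_a^bE\,dt, \tag{4}$$
where $E=H(t,x,u)-H(t,\hat x,\hat u)-H_x\,\delta x$ and $\psi=\psi(t)$ is inserted in $H$.

### 2.3. Uniformly regular bang-bang controls

Let $I$ be a finite or infinite interval of integers. Divide the time interval into *cells* $\Delta_k=[a_{k-1},a_k]$, $k\in I$, with marked points $\tau_k\in\Delta_k$. The control $\hat u$ equals $u^{k-}$ on the part of $\Delta_k$ before $\tau_k$ and $u^{k+}$ on the part after it, and it does not jump at the *nodes* $a_k$. We allow *idle* cells, where $u^{k-}=u^{k+}$, so arcs may be arbitrarily long.

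Fix $R\ge1$, a modulus of continuity $\varpi$ and a discount rate $\rho\in[0,R]$. Put $w_k=e^{-\rho a_k}$. Norms are Euclidean norms and the induced operator norms.

**DEFINITION 2.1** The reference trajectory and an adjoint pair are *$R$-regular* if the following holds for all $k\in I$ and $t\in\Delta_k$.

- **(R1)** The numbers $\tau_k-a_{k-1}$ and $a_k-\tau_k$ lie in $[1/R,R]$.
- **(R2)** For $|x-\hat x(t)|\le1/R$ and $v\in U$, the functions $f$ and $f_0/w_k$ and their first and second derivatives in $(t,x)$ are bounded by $R$. Their second $x$-derivatives have modulus $\varpi$ in $x$.
- **(R3)** $\alpha_0\le R$ and $|\psi(t)|\le Rw_k$.
- **(R4)** For $t\ne\tau_k$ and every vertex $v\ne\hat u(t)$,
$$\sigma(t)(v-\hat u(t))\ge\begin{cases}w_k|t-\tau_k|/R,& v\in\{u^{k-},u^{k+}\},\\ w_k/R,&\text{otherwise.}\end{cases}$$

Hypotheses (a) and (b) of [MO, Theorem 3.2] say that the minimum of $\sigma(t)v$ over $U$ is attained exactly on the segment $[\hat u(t-0),\hat u(t+0)]$, and that the numbers $D_k$ defined below are positive at the switchings. Adding the multipliers in (a) and (b) gives one with both properties. By compactness it is $R$-regular for some $R$ and $\varpi$, with $\rho=0$.

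From now on $R$-regularity is assumed. A constant is *uniform* if it depends only on $R,\varpi,U$ and the constants named in the hypotheses at hand. In particular it is independent of $I$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive uniform constants. Deviations are measured by
$$\Gamma_k=w_k\Big(\max_{\Delta_k}|\delta x|^2+\Big(\int_{\Delta_k}|\delta u|\,dt\Big)^2\Big),$$
and we abbreviate $S_k=S(a_{k-1},a_k)$. In the $1/R$-tube, (R2) and (R3) give
$$|E-\sigma\,\delta u|\le Cw_k|\delta x|\quad\text{on }\Delta_k. \tag{5}$$

## 3. Quadratic sufficient conditions with uniform constants

### 3.1. Variations and the quadratic form

Let $[\,\cdot\,]^k$ denote the jump at $\tau_k$, and put $g_k=[f]^k$ and $h_k=[H_x]^k$. On both sides of $\tau_k$,
$$\frac d{dt}\big(\sigma[u]^k\big)=H_t^+-H_t^-+H_x^+f^--H_x^-f^+,$$
where $\pm$ indicates that $u^{k\pm}$ is inserted. This function is Lipschitz on $\Delta_k$ with constant $Cw_k$. Let $-D_k$ be its value at $\tau_k$. Since $\sigma(\tau_k)[u]^k=0$, we have
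$$\big|\sigma(t)[u]^k+D_k(t-\tau_k)\big|\le Cw_k|t-\tau_k|^2,\qquad 0\le D_k\le Cw_k. \tag{6}$$

A pair $z_k=(y_k,\xi_k)$, with $\xi_k=0$ in an idle cell, determines $\bar x$ on $\Delta_k$ by
$$\dot{\bar x}=f_x\bar x,\qquad \bar x(a_{k-1})=y_k,\qquad [\bar x]^k=g_k\xi_k.$$
Put $T_kz_k=\bar x(a_k)$, $\|z_k\|^2=w_k(|y_k|^2+\xi_k^2)$ and
$$\Omega_k(z_k)=D_k\xi_k^2+2h_k\big(\bar x^{k-}+\tfrac12g_k\xi_k\big)\xi_k+\int_{\Delta_k}\langle H_{xx}\bar x,\bar x\rangle\,dt,$$
where $\bar x^{k-}=\bar x(\tau_k-0)$. Then $|T_k|\le C$ and $|\Omega_k(z_k)|\le C\|z_k\|^2$.

A sequence $(z_k)$ is a *broken variation*, with *defects* $d_k=y_{k+1}-T_kz_k$. It is a *variation on* $[a_i,a_j]$ if $d_k=0$ for $i<k<j$.

We shall use the following elementary inequality. If a quadratic form satisfies $|q(z)|\le C\|z\|^2$, then for every $\theta>0$
$$|q(z)-q(z')|\le\theta\|z\|^2+(C+C^2/\theta)\|z-z'\|^2. \tag{7}$$

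### 3.2. Estimates on one cell

Dividing $f_0$ and $\psi$ by $w_k$ reduces all estimates on $\Delta_k$ to the case $w_k=1$.

**PROPOSITION 3.1** *Let $w_k=1$ and $\varepsilon\le1/R$. To each trajectory on $\Delta_k$ in the $\varepsilon$-tube one can assign numbers $\xi$ and $G\ge0$, independently of the adjoint pair, with the following properties. With $y=\delta x(a_{k-1})$, $z=(y,\xi)$ and $W=\int_{\Delta_k}\sigma\,\delta u\,dt$,*

- (a) $\Gamma_k+|z|^2\le CG$ *and* $G\le|y|^2+RW$;
- (b) $|\delta x(a_k)-T_kz|\le CG$;
- (c) $|2S_k-\Omega_k(z)-(2W-D_k\xi^2)|\le C(\sqrt G+\varpi(\varepsilon))G$;
- (d) $2W-D_k\xi^2\ge-CG^{3/2}$.

*If $u$ arises from $\hat u$ by moving the switching to $\tau_k-\xi$, then this $\xi$ is the assigned number, $G=|y|^2+\xi^2/2$, and $2W-D_k\xi^2=O(|\xi|^3)$.*

*Proof.* We drop the index $k$. Write $u(t)=\sum_vp_v(t)v$ with measurable convex weights on the vertices. Put $\chi=p_{u^+}$ for $t<\tau$ and $\chi=-p_{u^-}$ for $t>\tau$; in an idle cell put $\chi=0$. Let
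$$r=1-p_{\hat u(t)},\qquad r_0=r-|\chi|\ge0.$$
For any function $\varphi$ that is affine in the control,
$$\varphi(u)-\varphi(\hat u)=\chi\,\big(\varphi(u^+)-\varphi(u^-)\big)+O\big(r_0\max_U|\varphi|\big). \tag{8}$$
Define, with integrals over the cell,
$$\xi=\int\chi,\quad m=\int r,\quad e=\int r_0,\quad N=\int|t-\tau||\chi|,\quad G=|y|^2+e+N.$$

(a) Let $m_-$ and $m_+$ be the integrals of $|\chi|$ before and after $\tau$. Since $|\chi|\le1$, we have $N\ge(m_-^2+m_+^2)/2$. As $m=e+m_-+m_+$ and $e\le2R$, it follows that $\xi^2\le m^2\le CG$. Moreover $|\delta\dot x|\le C(|\delta x|+r)$, so Gronwall's inequality gives $\max|\delta x|\le C\sqrt G$. Finally, $\int|\delta u|\le Cm$, and (R4) gives $e+N\le RW$.

(b) By (8) and (R2),
$$\delta\dot x=f_x\delta x+\chi g+O\big(|\delta x|^2+r|\delta x|+r_0+|t-\tau||\chi|\big).$$
The remainder has integral $O(G)$. Let $X$ be the fundamental matrix of $f_x$ with $X(\tau)=\mathrm{Id}$, and let $\Xi(t)=\int_{a_{k-1}}^t\chi$. Since $X(t)^{\pm1}=\mathrm{Id}+O(|t-\tau|)$, variation of constants gives
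$$\delta x(t)=X(t)\big(\bar x^-+g\,\Xi(t)\big)+O(G). \tag{9}$$
On the other hand, $\bar x(t)=X(t)(\bar x^-+g\xi\mathbf 1_{t>\tau})$. Taking $t=a_k$ proves (b). By Fubini's theorem $\int|\Xi-\xi\mathbf 1_{t>\tau}|\le N$, so also
$$\int|\delta x-\bar x|\,dt\le CG. \tag{10}$$

(c) Taylor's formula and (8) give
$$E=\sigma\delta u+\chi h\,\delta x+\tfrac12\langle H_{xx}\delta x,\delta x\rangle+O\big((r_0+|t-\tau||\chi|)|\delta x|+(r+\varpi(\varepsilon))|\delta x|^2\big).$$
The remainder has integral $O((\sqrt G+\varpi(\varepsilon))G)$. By (9) and the identity $\int\chi\Xi=\xi^2/2$,
$$\int\chi h\,\delta x\,dt=h\big(\bar x^-+\tfrac12g\xi\big)\xi+O(G^{3/2}).$$
By (10), replacing $\delta x$ by $\bar x$ in the integral of the third term costs $O(G^{3/2})$. Now (4) gives (c).

(d) In an idle cell there is nothing to prove. Otherwise we claim that
$$|\sigma(t)[u]|\ge D\min\{|t-\tau|,m\}-Cm^2.$$
This follows from (R4) if $|t-\tau|\ge RDm$, and from (6) if not. The weight $\min\{|t-\tau|,m\}$ is nondecreasing in $|t-\tau|$, while $|\chi|\le1$ and $m_\pm\le m$. Hence
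$$W\ge\int|\sigma[u]||\chi|\,dt\ge\tfrac12D(m_-^2+m_+^2)-Cm^3\ge\tfrac12D\xi^2-CG^{3/2}.$$

For a moved switching, $e=0$ and $N=\xi^2/2$, and the last assertion follows from (6). ∎

**PROPOSITION 3.2** *Given $\eta\in(0,1]$ and $\mu>0$, there are uniform $\varepsilon,c_1>0$ with the following property. For every trajectory on $\Delta_k$ in the $\varepsilon$-tube there is $z_k=(\delta x(a_{k-1}),\xi_k)$ such that*
$$2S_k\ge\Omega_k(z_k)-\eta\|z_k\|^2+\mu w_k|\delta x(a_k)-T_kz_k|^2+c_1\Gamma_k. \tag{11}$$
*The same $z_k$ serves for all $R$-regular adjoint pairs.*

*Proof.* Let $w_k=1$, take $z$ and $G$ from Proposition 3.1, and put $Y=(2W-D_k\xi^2)_+$. By (a), $G\le C(|z|^2+Y)$. Thus $Y+\eta|z|^2\ge c_2G$ with a uniform $c_2>0$. By (b), (c) and (d),
$$2S_k-\Omega_k(z)+\eta|z|^2-\mu|\delta x(a_k)-T_kz|^2\ge\big(c_2-C\sqrt G-C\varpi(\varepsilon)-C\mu G\big)G.$$
Choose a uniform $G_0>0$ such that the right side is at least $c_2G/2$ when $G\le G_0$ and $\varepsilon$ is small. In this case (11) follows from (a).

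Now let $G>G_0$. We take $\xi_k=0$ instead, and require $\varepsilon^2\le G_0/2$. Then (a) gives $W\ge G/(2R)$, and (5) gives $2S_k\ge G/R-C\varepsilon$. The first three terms on the right of (11) are $O((1+\mu)\varepsilon^2)$. For small $\varepsilon$, therefore, $2S_k$ exceeds their sum by at least $G/(2R)\ge c\Gamma_k$.

The choice between the two cases depends only on $G$, and hence not on the adjoint pair. ∎

### 3.3. The uniform sufficient condition

Consider problem (1), (2) with $\rho=0$, $I=\{1,\dots,n\}$, $a_0=\hat t_0$ and $a_n=\hat t_1$. Prolong the first and last arcs by $1/R$ with constant control. We assume:

- **(R5)** $M$ is a compact set of multipliers with $|\alpha|,|\beta|\le R$. On the prolonged cells, (R2) holds, (R3) holds for every $\lambda\in M$, and (R4) holds for some $\lambda^\circ\in M$. Within distance $1/R$ of $\hat p$, the first and second derivatives of $J,F,K$ are bounded by $R$, and the second derivatives have modulus $\varpi$.

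For $\bar p=(\bar t_0,\bar x_0,\bar t_1,\bar x_1)$ put $\pi_i\bar p=\bar x_i-\bar t_if(\hat t_i)$ and
$$A(\bar p)=\langle l_{pp}\bar p,\bar p\rangle+\Big(2H_x(\hat t_i)\bar x_i\bar t_i+(H_t-H_xf)(\hat t_i)\,\bar t_i^{\,2}\Big)\Big|_{i=0}^{i=1}.$$
The violation of the linearized endpoint conditions is measured by
$$\nu(\bar p)=|K'\bar p|+|(F_{\rm act}'\bar p)_+|+|\alpha^\circ F'\bar p|+(J'\bar p)_+ .$$
Here $F_{\rm act}$ consists of the active components of $F$, and the last term is included only if $f_0=0$.

For $z=(\bar p,z_1,\dots,z_n)$ set $T_0z_0:=\pi_0\bar p$ and $y_{n+1}:=\pi_1\bar p$. This defines the defects $d_0,\dots,d_n$. Put
$$\Omega(\lambda,z)=A(\bar p)+\sum_k\Omega_k(z_k),\qquad \|z\|^2=|\bar p|^2+\sum_k\|z_k\|^2.$$

**THEOREM 3.1** *Assume* (R1) *and* (R5). *Suppose that for some $c_0,\mu>0$ and all $z$,*
$$\max_{\lambda\in M}\Omega(\lambda,z)+\mu\Big(\sum_{k=0}^n|d_k|^2+\nu(\bar p)^2\Big)\ge c_0\|z\|^2. \tag{12}$$
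*Then there are $\varepsilon,c>0$, depending only on $R,\varpi,U,c_0,\mu$, such that every admissible trajectory in the $\varepsilon$-tube with $|t_i-\hat t_i|\le\varepsilon$ satisfies*
$$\mathcal J-\hat{\mathcal J}\ge c\Big(|p-\hat p|^2+\sum_{k=1}^n\Gamma_k\Big). \tag{13}$$
*In* (13) *the first cell begins at $t_0$ and the last one ends at $t_1$.*

*Proof.* We write $o(1)$ for quantities that tend to zero with $\varepsilon$, uniformly. Fix a uniform $\eta\in(0,1]$ such that
$$\eta|\Omega(\lambda^\circ,z)|+\eta\|z\|^2\le\tfrac14c_0\|z\|^2\quad\text{for all }z.$$
For $\lambda\in M$ put $\lambda'=\lambda+\eta\lambda^\circ$.

Take a trajectory as in the theorem and move $a_0,a_n$ to $t_0,t_1$. On any added piece, and for vertices $v\ne\hat u$, the quantity $\sigma(v-\hat u)$ is at least $-C\varepsilon$ for $\lambda$ and at least $R^{-2}$ for $\lambda^\circ$. So for small $\varepsilon$ every $\lambda'$ is $(2R/\eta)$-regular on the new cells. Moving the two nodes changes $\Omega_1,\Omega_n,T_1,T_n$ by $O(\varepsilon)$ in norm.

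Apply Proposition 3.2 on the new cells with the parameters $\eta$ and $2\mu$. It gives $z_1,\dots,z_n$ that do not depend on $\lambda$. Put $\delta p=p-\hat p$ and $z=(\delta p,z_1,\dots,z_n)$. Only now choose $\lambda$, as a maximizer in (12). All further quantities are formed with $\lambda'$.

Since $\delta x(t_i)=\pi_i\delta p+O(|\delta p|^2)$, the penalty terms in (11) add up to at least $\mu\sum_{k=0}^n|d_k|^2-o(1)\|z\|^2$. Summing (11) and using (12), we obtain
$$A(\delta p)+2S(t_0,t_1)\ge\big(\tfrac34c_0-o(1)\big)\|z\|^2-\mu\nu(\delta p)^2+c_1\sum_k\Gamma_k. \tag{14}$$

By (4) and admissibility,
$$\alpha_0'(\mathcal J-\hat{\mathcal J})+\alpha'F(p)=\Lambda(p)+S(t_0,t_1),$$
where
$$\Lambda(p)=l(p)-l(\hat p)+\alpha_0'\Big(\int_{t_0}^{t_1}-\int_{\hat t_0}^{\hat t_1}\Big)\hat f_0\,dt-\psi(t_i)\big(x(t_i)-\hat x(t_i)\big)\Big|_{i=0}^{i=1}.$$
We expand $\Lambda$ at $\hat p$. The linear terms vanish by (3). Along the reference trajectory $dH/dt=H_t$, so
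$$2\dot\psi\dot{\hat x}+\psi\ddot{\hat x}+\alpha_0'\,d\hat f_0/dt=H_t-H_xf.$$
The quadratic terms therefore give $2\Lambda(p)=A(\delta p)+o(1)|\delta p|^2$.

Next, $\alpha'F(p)\le-\eta|\alpha^\circ F(p)|$. Admissibility also yields
$$\nu(\delta p)\le C\varepsilon,\qquad \nu(\delta p)\le C|\delta p|^2+|\alpha^\circ F(p)|+(\mathcal J-\hat{\mathcal J})_+.$$
Bound $\nu(\delta p)^2$ in (14) by the product of these two estimates. For small $\varepsilon$ we get
$$(4R+1)(\mathcal J-\hat{\mathcal J})_+\ge\tfrac12c_0|\delta p|^2+c_1\sum_k\Gamma_k.$$
The right side is positive unless the trajectory is the reference one. This proves (13). ∎

Let $f_0=0$, and let $M$ be the set of all normalized multipliers. By [MO, Proposition 3.3], $\alpha^\circ F'\bar p=0$ on the critical cone. Hence the penalty in (12) vanishes exactly on that cone, and there $\Omega$ is the form (36) of [MO]. By compactness of the unit sphere, (12) holds for some $c_0,\mu$ if and only if $\max_M\Omega>0$ at all nonzero critical elements. This is hypothesis (c) of [MO, Theorem 3.2]. So no generality is lost for a single problem, with one reservation: our tube restricts all state components, whereas [MO] also leave free the so-called unessential ones.

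## 4. The $Q$-transformation as a necessary and sufficient condition

### 4.1. The $Q$-test with uniform margins

We return to arbitrary $I$ and $\rho$. Following [MO], let the symmetric matrix $Q(t)$ satisfy
$$\dot Q+f_x^*Q+Qf_x+H_{xx}=0 \tag{15}$$
between the points $\tau_k$, where it may jump. Put $V_k(y)=\langle Q(a_k)y,y\rangle$. Integrating $\frac d{dt}\langle Q\bar x,\bar x\rangle=-\langle H_{xx}\bar x,\bar x\rangle$ over $\Delta_k$ gives
$$\omega_k(z_k):=\Omega_k(z_k)+V_k(T_kz_k)-V_{k-1}(y_k)=b_k\xi_k^2+2q_k\bar x^{k-}\xi_k+\langle[Q]^k\bar x^{k-},\bar x^{k-}\rangle, \tag{16}$$
where $q_k=g_k^*Q(\tau_k+0)+h_k$ and $b_k=D_k+q_kg_k$. The test of [MO] requires these forms to be nonnegative. Its uniform version, with constants $c_0,C_0>0$, is:

**(Q)** Equation (15) has a solution with $|Q(t)|\le C_0w_k$ on $\Delta_k$ and $\omega_k(z_k)\ge c_0\|z_k\|^2$ for all $k$ and $z_k$.

**COROLLARY 4.1** *Assume* (R1) *and* (R5), *and let $\lambda^\circ$ satisfy* (Q). *Suppose that the form $\omega_0(\bar p)=A(\bar p)+V_0(\pi_0\bar p)-V_n(\pi_1\bar p)$ satisfies $\omega_0(\bar p)+C_0\nu(\bar p)^2\ge c_0|\bar p|^2$ for all $\bar p$. Then* (13) *holds with uniform $\varepsilon$ and $c$.*

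*Proof.* By (16),
$$\Omega(\lambda^\circ,z)=\omega_0(\bar p)+\sum_{k=1}^n\omega_k(z_k)+\sum_{k=0}^n\big(V_k(y_{k+1})-V_k(T_kz_k)\big).$$
By (7), the last sum is at least $-\frac12c_0\|z\|^2-C\sum|d_k|^2$. Hence (12) holds with uniform constants. ∎

### 4.2. Equivalence with uniform quadratic growth

We compare (Q) with two further conditions. In both, the constants are the same for all nodes $a_i<a_j$, and sums run over $i<k\le j$.

**(Ω)** Every variation on $[a_i,a_j]$ satisfies
$$\sum\Omega_k(z_k)\ge c_0\sum\|z_k\|^2-C_0\big(w_i|\bar x(a_i)|^2+w_j|\bar x(a_j)|^2\big).$$

**(G)** Every trajectory on $[a_i,a_j]$ in the $\varepsilon$-tube satisfies
$$S(a_i,a_j)\ge c_0\sum\Gamma_k-C_0\big(w_i|\delta x(a_i)|^2+w_j|\delta x(a_j)|^2\big).$$

**THEOREM 4.1** *For an $R$-regular extremal with finitely or infinitely many switchings, conditions* (Q), (Ω) *and* (G) *are equivalent. The constants in each, including $\varepsilon$, can be chosen to depend only on $R,\varpi,U$ and the constants $c_0,C_0$ in any other.*

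*Proof.* **(Q) ⇒ (G).** By (7), there is a uniform $\mu$ such that
$$V_k(\delta x(a_k))\ge V_k(T_kz_k)-\tfrac12c_0\|z_k\|^2-\mu w_k|\delta x(a_k)-T_kz_k|^2.$$
Apply Proposition 3.2 with this $\mu$ and $\eta=\min\{1,c_0/2\}$. By (16),
$$2S_k+V_k(\delta x(a_k))-V_{k-1}(\delta x(a_{k-1}))\ge c_1\Gamma_k.$$
Summation over $k$ gives (G).

**(G) ⇒ (Ω).** Fix a variation on $[a_i,a_j]$. For small $h>0$, take a trajectory that starts at $\hat x(a_i)+hy_{i+1}$ and switches at the times $\tau_k-h\xi_k+o(h)$. It lies in an $O(h)$-tube. Proposition 3.1(b) gives $\delta x(a_k)=h\bar x(a_k)+o(h)$ by induction. Part (c) and the definition of $\Gamma_k$ then give
$$2S_k=h^2\Omega_k(z_k)+o(h^2),\qquad \Gamma_k\ge ch^2\|z_k\|^2+o(h^2), \tag{17}$$
where $c$ depends only on $U$. Divide (G) by $h^2$ and let $h\to0$. The remainders need not be uniform here, because the variation is fixed.

**(Ω) ⇒ (Q).** *Step 1.* Consider finitely supported broken variations, with $z_k=0$ for $k\notin I$. We show that for a uniform $\mu$,
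$$\sum_k\Omega_k(z_k)+\mu\sum_kw_k|d_k|^2\ge\tfrac14c_0\sum_k\|z_k\|^2. \tag{18}$$
The second sum runs over all nodes, including the end nodes if there are any.

Take a block $i<k\le j$ of at most $L_0$ cells. Let $z'$ be the variation on this block with the same $y_{i+1}$ and the same $\xi_k$ as $z$. Since the maps $T_k$ are uniformly bounded,
$$\sum\|z_k-z_k'\|^2\le C(L_0)\sum_{i<k<j}w_k|d_k|^2.$$
Put $\partial_{ij}=w_i|y_{i+1}|^2+w_j|T_jz_j|^2$. The form $\sum(\Omega_k-c_0\|z_k\|^2)+C_0\partial_{ij}$ is uniformly bounded, and by (Ω) it is nonnegative at $z'$. So (7) gives, with sums over the block,
$$\sum\Omega_k(z_k)+C'(L_0)\sum_{i<k<j}w_k|d_k|^2\ge\tfrac12c_0\sum\|z_k\|^2-C_0\partial_{ij}.$$

Cut $I$ at the nodes whose indices lie in one residue class modulo $L_0$. Add these inequalities over the resulting blocks, and average over the $L_0$ classes. Each interior node is a cut for exactly one class. Hence the interior nodes contribute at most $(C_1C_0/L_0)\sum\|z_k\|^2$ to the averaged boundary terms, where $C_1$ depends only on $R$. An end node $a_k$ contributes $C_0w_k|d_k|^2$. Choosing $L_0\ge4C_1C_0/c_0$ proves (18).

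*Step 2.* For each node $a_j$ define
$$V_j(y)=\inf\Big\{2\mu w_j|y_{j+1}-y|^2+\sum_{k>j}\Big(\Omega_k(z_k)-\tfrac14c_0\|z_k\|^2+\mu w_k|d_k|^2\Big)\Big\}.$$
The infimum is taken over finitely supported broken variations that vanish for $k\le j$.

The choice $z=0$ gives $V_j(y)\le2\mu w_j|y|^2$. For the variations in question $d_j=y_{j+1}$, and $2|y_{j+1}-y|^2\ge|d_j|^2-2|y|^2$. Thus (18) gives $V_j(y)\ge-2\mu w_j|y|^2$.

If the support is restricted to $j<k\le j'$, the infimum is a finite partial minimum of a quadratic form in finitely many variables. It is therefore a quadratic form in $y$. These forms decrease to $V_j$ as $j'\to\infty$, so $V_j$ is a quadratic form of norm at most $2\mu w_j$.

In the infimum defining $V_{k-1}(y_k)$, fix the $k$-th component to be $z_k=(y_k,\xi_k)$ and minimize over the rest. Since $\mu\le2\mu$, this gives
$$V_{k-1}(y_k)\le\Omega_k(z_k)-\tfrac14c_0\|z_k\|^2+V_k(T_kz_k). \tag{19}$$

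Let $Q(a_k)$ be the matrix of $V_k$, and solve (15) from each node up to the adjacent marked points. Then $|Q|\le Cw_k$ on $\Delta_k$. By (16), inequality (19) says that $\omega_k\ge\frac14c_0\|z_k\|^2$. ∎

The proof uses (Ω) only for $j-i\le L_0$. It is thus enough to check (Ω) on windows of one fixed length, determined by $R$ and $C_0/c_0$.

### 4.3. The controllable case

The boundary terms can be removed under the following assumption, in which $L$ is a fixed integer.

**(C)** There are at least $L$ cells. On any $L$ consecutive cells and for any $y,y'$, some variation leads from $y$ to $y'$ with $\sum\xi_k^2\le R^2(|y|^2+|y'|^2)$.

**THEOREM 4.2** *Let the extremal be $R$-regular with $\alpha_0=1$, and let* (C) *hold. Then* (Q), (Ω) *and* (G) *are also equivalent, with uniform dependence of the constants, to each of the following conditions.*

**(Ω₀)** *There is $c_0>0$ such that $\sum\Omega_k(z_k)\ge c_0\sum\|z_k\|^2$ for all $i<j$ and all variations on $[a_i,a_j]$ that vanish at both ends.*

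**(G₀)** *There is $c_0>0$, and for all $i<j$ there is $\varepsilon_{ij}>0$, such that $\int_{a_i}^{a_j}(f_0-\hat f_0)\,dt\ge c_0\sum\Gamma_k$ for all trajectories in the $\varepsilon_{ij}$-tube with $\delta x(a_i)=\delta x(a_j)=0$.*

In particular, a common growth constant forces a common radius.

*Proof.* Clearly (G) implies (G₀).

Assume (G₀), and take a variation that vanishes at both ends. Extending it by zero, we may assume $j-i\ge L$. For the initial state $\hat x(a_i)$, the map from the switching times to $x(a_j)$ is $C^1$, and by (C) its derivative is surjective. The implicit function theorem gives switching times $\tau_k-h\xi_k+o(h)$ for which $\delta x(a_j)=0$. Now (17) yields (Ω₀).

Assume (Ω₀), take any variation $z$ on $[a_i,a_j]$, and let $\partial_{ij}$ be as above. Suppose first that $j-i\ge L$. By (C), there is a variation that leads from $\bar x(a_i)$ to $0$ on the first $L$ cells and vanishes afterwards. There is another that vanishes before the last $L$ cells and ends at $\bar x(a_j)$. Subtracting both from $z$ gives a variation $z'$ that vanishes at both ends and satisfies $\sum\|z_k-z_k'\|^2\le C\partial_{ij}$. Applying (7) to the form $\sum(\Omega_k-c_0\|z_k\|^2)$ gives the inequality in (Ω).

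If $j-i<L$, extend $z$ to $L$ cells with $\xi_k=0$ on the added cells, and apply the previous case. The added terms and the new boundary terms are $O(\partial_{ij})$. ∎

### 4.4. Infinite horizon and turnpike estimate

**THEOREM 4.3** *Let the extremal be $R$-regular with $I=\{1,2,\dots\}$, $a_0\ge0$ and $\alpha_0=1$. If* (Q) *holds, then there are uniform $\varepsilon,c>0$ such that*
$$\liminf_{T\to\infty}\int_{a_0}^T(f_0-\hat f_0)\,dt\ge c\sum_{k=1}^\infty\Gamma_k \tag{20}$$
*for every trajectory on $[a_0,\infty)$ in the $\varepsilon$-tube with $x(a_0)=\hat x(a_0)$. Conversely, if* (C) *holds and* (20) *holds for some $\varepsilon,c>0$, then* (Q) *holds.*

No terminal condition is imposed on the trajectories, and both sides of (20) may be $+\infty$.

*Proof.* By Theorem 4.1, (G) holds. Let $T\in\Delta_{j+1}$ and $\kappa_j=w_{j+1}\max_{\Delta_{j+1}}|\delta x|$. Since $\sigma\delta u\ge0$, inequality (5) gives $S(a_j,T)\ge-C\kappa_j$. Hence (4) and (G) give
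$$\int_{a_0}^T(f_0-\hat f_0)\,dt=S(a_0,T)-\psi(T)\delta x(T)\ge c\sum_{k\le j}\Gamma_k-C\kappa_j.$$
As $w_{j+1}\le1$, we have $\kappa_j\le\min\{\varepsilon,\sqrt{\Gamma_{j+1}}\}$. If $\sum\Gamma_k$ diverges, the right side tends to $+\infty$. If it converges, then $\kappa_j\to0$. This proves (20).

For the converse, extend the trajectories in (G₀) by the reference trajectory. Then (20) implies (G₀), and Theorem 4.2 applies. ∎

**THEOREM 4.4** *Let the extremal be $R$-regular with $\rho=0$ and $\alpha_0=1$, and let* (C) *and* (Q) *hold. There are uniform $\varepsilon,\delta,C>0$ and $\theta\in(0,1)$ with the following property. Let $j-i\ge2L$ and $|y|,|y'|\le\delta$. Among the trajectories in the $\varepsilon$-tube with $\delta x(a_i)=y$ and $\delta x(a_j)=y'$, the cost $\int_{a_i}^{a_j}f_0\,dt$ attains its minimum. Every minimizer lies in the $\varepsilon/2$-tube and satisfies*
$$\Gamma_k\le C(|y|^2+|y'|^2)\,\theta^{\min\{k-i,\;j-k\}},\qquad i<k\le j.$$

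*Proof.* Take $\varepsilon$ from (G). Move the switchings on $L$ consecutive cells by $-\xi$, starting from a deviation $y$. By Proposition 3.1(b), the final deviation is
$$\Phi y+\mathcal G\xi+r(y,\xi),\qquad r(y,\xi)=O(|y|^2+|\xi|^2),$$
where $\Phi y+\mathcal G\xi$ is the end value of the corresponding variation. By (C), $\mathcal G$ has a right inverse $\mathcal G^+$ of norm at most $R$.

For uniformly small $y,y'$, the continuous map $\xi\mapsto\mathcal G^+(y'-\Phi y-r(y,\xi))$ sends a ball of radius $C(|y|+|y'|)$ into itself. By Brouwer's theorem it has a fixed point, and this fixed point steers $y$ to $y'$.

On $[a_i,a_j]$, steer $y$ to $0$ in the first $L$ cells, follow $\hat x$, and steer $0$ to $y'$ in the last $L$ cells. There is a uniform $\delta_1$ such that, for $|y|,|y'|\le\delta_1$, this trajectory lies in the $\varepsilon$-tube. By Proposition 3.1(c), it has $S\le C(|y|^2+|y'|^2)$.

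A minimizer exists by weak* compactness of the controls, because $U$ is convex, $f$ and $f_0$ are affine in $u$, and the tube is closed. For fixed end states, the cost and $S$ differ by a constant. So (G) shows that every minimizer satisfies
$$\sum_{i<k\le j}\Gamma_k\le C(|y|^2+|y'|^2). \tag{21}$$
For small $\delta$, it therefore lies in the tube of radius $\min\{\delta_1,\varepsilon/2\}$.

Restrictions of a minimizer are minimizers for their own end states. Hence (21) applies on every subinterval of at least $2L$ cells. Put $E_m=\sum_{i+m<k\le j-m}\Gamma_k$. If $m\ge1$ and $j-i-2m\ge2L$, then
$$E_m\le C(\Gamma_{i+m}+\Gamma_{j-m+1})=C(E_{m-1}-E_m).$$
Thus $E_m\le\theta E_{m-1}$ with $\theta=C/(1+C)$. Since $E_m$ is nonincreasing, $E_m\le\theta^{m-L}E_0$ for all $m\ge0$. Taking $m=\min\{k-i-1,j-k\}$ completes the proof. ∎

## 5. Examples

In both examples $U=[-1,1]$, $t_0=\pi/2$, $x(t_0)=0$, $\alpha_0=1$ and $\rho=0$. The reference control is $\hat u=\operatorname{sign}\sin t$, with $\tau_k=k\pi$ and $a_k=(k+\frac12)\pi$.

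### 5.1. Coercivity on the critical cone does not give a uniform neighborhood

For fixed $T=a_n$ and free $x(T)$, minimize
$$-\int_{\pi/2}^T(u\sin t+x^2)\,dt\qquad\text{subject to}\qquad\dot x=|\sin t|^3-u\sin^3t.$$
Here $\hat x=0$, $\psi=0$, $\sigma=-\sin t$, $D_k=2$ and $g_k=h_k=0$. The extremal is $R$-regular with $R$ independent of $n$. On the critical cone $\bar x=0$ and $\Omega=2\sum\xi_k^2$. So it is a strict strong minimum for every $n$, with the same coercivity constant.

Postpone the first switching by $h$. Then $x=h^4/2+O(h^6)$ for $t\ge\pi+h$, and the cost changes by at most
$$h^2-(T-\pi-h)\big(h^4/2+O(h^6)\big)^2.$$
For $h=T^{-1/7}$ and large $T$, this is negative. Thus the radius of optimality is $O(T^{-4/7})$. For fixed small $h$, the cost difference tends to $-\infty$ as $T\to\infty$, so overtaking optimality fails in every tube.

Condition (Ω₀) holds here, while (Ω) fails on constant variations. Hence the penalized inequality (12) cannot be replaced by coercivity on the critical cone, and (C) cannot be omitted from Theorem 4.2.

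### 5.2. A nonconvex problem with infinitely many switchings

On $[\pi/2,\infty)$ let
$$\dot x=u,\qquad f_0=-u\sin t+\tfrac12(\gamma_0+\gamma_1\sin t)x^2,\qquad |\gamma_0|+|\gamma_1|<2/\pi.$$
Then $\hat x=t-\pi/2$ on $[0,\pi]$ and $\hat x(t+\pi)=-\hat x(t)$. By symmetry, the solution of $\dot\psi=-(\gamma_0+\gamma_1\sin t)\hat x$ with $\psi(0)=0$ vanishes at every $k\pi$. For $0\le s\le\pi$,
$$|\psi(k\pi+s)|\le(|\gamma_0|+|\gamma_1|)\frac{s(\pi-s)}2\le\frac\pi2(|\gamma_0|+|\gamma_1|)\sin s.$$
So $\sigma=\psi-\sin t$ satisfies (R4). We find $D_k=2-\pi\gamma_0$, $g_k=\pm2$ and $h_k=0$. Condition (C) holds with $L=1$.

Let $v_k$ be the value of $\bar x$ on $(k\pi,(k+1)\pi)$. For variations that vanish at both ends,
$$\sum\Omega_k=\sum A_kv_k^2-b\sum v_kv_{k-1},\qquad A_k=1+\tfrac\pi2\gamma_0+2(-1)^k\gamma_1,\quad b=1-\tfrac\pi2\gamma_0>0.$$
Note that $A_0A_1-b^2=2\pi\gamma_0-4\gamma_1^2$.

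If $\pi\gamma_0>2\gamma_1^2$, then $A_0,A_1>0$, and the substitution $v_k=\tilde v_k/\sqrt{A_k}$ proves (Ω₀). By Theorems 4.2–4.4, the control $\hat u$ is overtaking optimal in a tube with quadratic growth, and it is an exponential turnpike. This covers $\gamma_0=0.1$, $\gamma_1=0.3$, for which $f_0$ is not convex in $x$.

If $\pi\gamma_0<2\gamma_1^2$, the form takes negative values. This follows from the same substitution when $A_0,A_1>0$, and from a sequence with two nonzero terms otherwise. The construction in the proof of Theorem 4.2 then gives trajectories of smaller cost in every tube, which agree with the reference trajectory outside a bounded interval. So the threshold $\pi\gamma_0=2\gamma_1^2$ is sharp.

## 6. Conclusion

For uniformly regular bang-bang extremals, the second order sufficient condition holds with constants independent of the horizon and of the number of switchings, once the penalized form is uniformly coercive. The $Q$-test was introduced as a sufficient criterion for positivity of a quadratic form. With uniform margins it is equivalent to uniform quadratic growth up to boundary terms, and it applies to infinitely many switchings. Singular arcs, simultaneous switchings, and switchings of different components that come arbitrarily close to each other are excluded by (R1) and (R4) and are not treated here.
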